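# Estimation of the Personalized Dose-response Function by Calibrating Strong Invalid Instruments with Weak Valid Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak instruments harm nonparametric instrumental variable analysis far more than linear analysis, and the strong instruments at hand may be invalid. We study this conflict in the model of Luo et al. (2024), where an unknown minority of the instruments affect the outcome through $d$ linear combinations that may interact with the treatment. Suppose the instruments as a whole remain strong given these combinations. We show that the valid instruments are then needed only to estimate finitely many average slopes. Their strength $\delta$ enters only through $n\delta^2$, as in the linear theory. For a fixed number of continuous instruments, under boundedness, smoothness and support conditions and with a complete and estimable first stage, our estimator is uniformly consistent whenever $n\delta^2\to\infty$. For an additive first stage with two strong instruments, this condition is also necessary. If the first-stage noise is moreover of Laplace or gamma type, we obtain the exact order of the minimax risk, and the valid instruments can be polynomially weak at no cost in rate. By contrast, if the invalid instruments are treated as unrestricted covariates, polynomially weak valid instruments rule out uniform consistency for every additive first stage.

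**Keywords:** causal inference, invalid instruments, minimax rate, sufficient dimension reduction, weak instruments

## 1. Introduction

An instrumental variable (IV) must be both strong and valid, and the two properties need not belong to the same variables. In Mendelian randomization, a few genetic scores may explain much of the exposure while also acting directly on the outcome. The variants without direct effects may explain very little. For a linear causal effect, valid instruments with first-stage coefficients of size $\delta$ suffice when the concentration parameter $n\delta^2$ diverges (Staiger and Stock, 1997). A dose-response curve appears to need much more, because such instruments move the treatment by only $\delta$ and so reveal little beyond a slope.

Let $Y$ be the outcome, $T$ the treatment, and $X\in\mathbb R^p$ the candidate instruments. Extending the linear model of Kang et al. (2016), Luo et al. (2024) proposed

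$$Y=g(T,\gamma^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad T\perp\!\!\!\perp X\mid\beta^\top X, \tag{1}$$

where $\beta\in\mathbb R^{p\times k}$, $\gamma\in\mathbb R^{p\times d}$ and $g$ are unknown. The nonzero rows of $\gamma$ mark the invalid instruments, and $g(t,\gamma^\top x)$ is the personalized dose-response function.

In their Section 5, they suggested that invalid instruments can compensate for weak valid ones. Their theory does not settle this. It concerns a fixed distribution, presupposes an accurate estimate of the central mean subspace of $Y$, and has no term for instrument strength. Nor does linear theory support the suggestion, since an instrument with an unrestricted direct effect carries no information about a linear causal effect.

We determine how far the suggestion is true. Two measures of strength are involved:

- $\rho$ bounds from below the strength of all the instruments given $\gamma^\top X$.
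- $\delta$ is the strength that survives the deletion of any $2s$ instruments, where $s$ bounds the number of invalid instruments that are relevant to $T$. The majority rule of Luo et al. is the condition $\delta>0$.

Our results take $p$ and $\rho$ fixed and let $\delta$ vanish at any speed. They assume bounded $X$ and $Y$, a design density bounded below on a sufficiently large ball, smoothness, and an estimable first stage; see Appendix B.

First, the nonparametric problem reduces to a finite-dimensional linear one. Any method that estimates $p$ suitably weighted average slopes yields an estimator of the whole function (Theorems 1 and 2). Under the majority rule and a complete first stage, the resulting estimator is uniformly consistent whenever $n\delta^2\to\infty$ (Theorem 3). It needs neither a lower bound on the direct effects nor consistent selection of the invalid instruments.

Second, this is optimal when $T=\beta^\top X+e$ and at least two instruments are strong (Theorem 4). Suppose further that $e$ is a linear combination of $a$ independent exponential variables, $g$ has smoothness $\alpha$ in the dose, and its average over $e$ has joint smoothness $\alpha+a$. Then the minimax $L_2$ rate is

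$$n^{-\alpha/(2\alpha+2a+d+1)}+\min\{1,\,(n\delta^2)^{-\alpha/(2\alpha+2a)}\}. \tag{2}$$

The first term is unavoidable even if $\gamma$ is known. The second is the entire price of weak instruments and unknown validity. Its exponent does not involve the dimension, and it is dominated once $\delta^2\ge n^{-(d+1)/(2\alpha+2a+d+1)}$.

Third, the invalid instruments are what make this possible. If their effect is left unrestricted and the first stage is additive, valid instruments of strength $n^{-c}$ preclude uniform consistency for every $c>0$ (Proposition 1).

With valid instruments, nonparametric IV estimation and its optimal rates were developed by Newey and Powell (2003), Hall and Horowitz (2005), and Chen and Reiss (2011). Weak valid instruments have been studied in triangular models by Han (2020) and for linear functionals by van der Laan et al. (2025). The preprint arXiv:2612.39251 gives minimax lower bounds in which weak identification replaces $n$ by a smaller power of $n$. For invalid instruments, Guo (2023) gives inference that is robust to selection errors in the linear model, Li and Guo (2020) use a control function, and Hartford et al. (2021) aggregate nonlinear fits from individual instruments. To our knowledge, none of these recovers a nonparametric curve when all the valid instruments are weak and the strong ones are invalid. The closest idea is that of Kallus et al. (2018), who correct a confounded fit with a small experiment, assuming the bias is parametric. Here the unknown correction is a shear of an unknown function, and the shear need not be estimable.

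Section 2 defines the two measures of strength, and Section 3 gives the reduction to average slopes. Section 4 constructs the estimator under the majority rule, and Section 5 proves its optimality. Section 6 treats calibration by many discrete instruments.

## 2. Regulation of Instrument Strength

We observe $n$ independent copies of $(Y,T,X)$ from (1), with $k,d\ge1$. Write $|\cdot|$ for the Euclidean or spectral norm, $B(R)$ for the ball of radius $R$ about the origin, and $\|\cdot\|_E$ for the Lebesgue $L_2$ norm on a set $E$. We normalize $|\beta|\le1$ and $\gamma^\top\gamma=I_d$. For a set $A$ of instruments, $\beta_A$ is $\beta$ with the rows outside $A$ set to zero.

Let $K\varphi(u)=E\{\varphi(T)\mid\beta^\top X=u\}$ be the first-stage operator, and put

$$G(u,w)=K\{g(\cdot,w)\}(u),\qquad m(x)=G(\beta^\top x,\gamma^\top x).$$

Then $m(X)=E(Y\mid X)$. We estimate $g(t,\gamma^\top x)$ on $\{|t|\le1,|x|\le1\}$ and $G(u,\gamma^\top x)$ on $\{|u|\le1,|x|\le1\}$. The $L_2$ errors on these sets are denoted by $\|\hat g-g\|$ and $\|\hat G-G\|$.

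Conditions (C.1)–(C.3) are listed in Appendix B. In them, $G$ lies in a Hölder ball $C^\sigma(L)$ with $\sigma>(k+d)/2$, each $g(\cdot,w)$ lies in $C^\alpha(L)$ with $\alpha\ge1$, and the density of $X$ is bounded below on $B(R)$. Set

$$r_n=n^{-\sigma/(2\sigma+k+d)}.$$

Constants $c,C$ do not depend on $n$ or $\delta$, and all $O_P$ statements are uniform over the distributions considered.

The first stage is called *additive* if $k=1$ and $T=\beta^\top X+e$, with $e$ independent of $X$ and $E(e^4)$ bounded. In that case (C.3) holds automatically, with both $\beta$ and the law of $e$ unknown (Lemma 5).

**Assumption 1** *At most $s$ instruments have nonzero rows in both $\beta$ and $\gamma$, where $2s<p$, and*

$$\delta=\delta(\beta)\equiv\min_{|A|=p-2s}\lambda_{\min}^{1/2}(\beta_A^\top\beta_A)>0.$$

For $\beta$ of full column rank, $\delta>0$ exactly when every nonzero vector in its span has more than $2s$ nonzero entries. This is Assumption 1 of Luo et al. (2024). For $k=1$, $\delta$ is the norm of $\beta$ after its $2s$ largest entries are removed.

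**Assumption 2** *$\lambda_{\min}^{1/2}\{\beta^\top(I-\gamma\gamma^\top)\beta\}\ge\rho$ for a fixed $\rho>0$.*

For example, take $s=2$, $\beta=(1/2,1/2,\delta,\delta,\delta)^\top$ with small $\delta$, and $\gamma=(1,2,0,0,0)^\top/\sqrt5$. Both strong instruments are invalid, yet Assumption 2 holds with $\rho=1/\sqrt{20}$. Moving $X$ along $(2,-1,0,0,0)^\top$ changes the treatment without any direct effect, although the analyst does not know this direction.

In general, let $Z=(I-\gamma\gamma^\top)\beta\{\beta^\top(I-\gamma\gamma^\top)\beta\}^{-1}$. Then $\beta^\top Z=I_k$, $\gamma^\top Z=0$ and $|Z|\le1/\rho$. Hence

$$G(u,\gamma^\top x)=m\{x+Z(u-\beta^\top x)\},\qquad Z^\top\nabla m(x)=\nabla_uG(\beta^\top x,\gamma^\top x). \tag{3}$$

The first identity recovers $G$ from an ordinary regression once $Z$ is given. The second is a linear equation for $Z$, and its right side is a slope that weak instruments can measure.

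All our lower bounds use the following outcome. Given $g$ with $|m|\le1/2$, let $Y\in\{-1,1\}$ with $P(Y=1\mid T,X)=\{1+m(X)\}/2$. Then (1) holds. For two such models with the same law of $(T,X)$, the Kullback–Leibler divergence between the samples satisfies

$$\mathrm{KL}\le Cn\,E\{m_1(X)-m_2(X)\}^2. \tag{4}$$

We first show that Assumption 2 cannot be dropped.

**Proposition 1** *Suppose (C.1) holds and the first stage is additive with a fixed noise law. Let $S$ be a set of $s\ge d$ instruments with $|\beta_{S^c}|\le n^{-c}$ for some $c>0$. Let $\gamma$ be supported on $S$, with $\beta_S$ in its span. Then no estimator of $g$ is uniformly consistent under (C.2), even if $\gamma$ and the first stage are known.*

**Proof** Fix an integer $j>1/c$. The operator $K$ maps trigonometric polynomials to trigonometric polynomials. By counting dimensions, there is a nonzero one, $\varphi$, such that $K\varphi$ and its first $j-1$ derivatives vanish at zero. After scaling $\varphi$ by a constant, $g=\varphi(t-\beta_S^\top x)$ satisfies (C.2) and has norm bounded away from zero. Its regression function is $m(x)=K\varphi(\beta_{S^c}^\top x)=O(n^{-cj})$. By (4), its divergence from the model $g=0$ tends to zero. □

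The case $d=s$ is the practice of adjusting for the invalid instruments as covariates. In the example above it fails at $\delta=n^{-0.01}$, whereas Theorem 3 gives consistency at $\delta=n^{-0.49}$ for any fixed complete noise law.

## 3. Calibration by Finitely Many Slopes

Two difficulties arise in using (3). The matrix $Z$ is not uniformly estimable, because $m$ may be nearly constant in some directions. Also, comparing fitted regressions along a weak instrument divides the nonparametric error by $\delta$, while comparing fitted gradients loses one derivative.

The next theorem avoids both. It finds $p$ weighted averages of the gradient that control every translation of a function, and that tolerate an $L_2$ error in the function. Put $R_0=1+2/\rho$, $\tau=(R-R_0)/5$, $B_0=B(R_0)$ and $B_1=B(R_0+3\tau)$.

**Theorem 1** *For every Lipschitz function $f$ on $B_1$ and every $r>0$, one can construct $\Psi=(\psi_1,\ldots,\psi_p)^\top$, with $\psi_i\in H_0^1(B_1)$ and $\|\psi_i\|_{B_1}\le1$, that has the following property. For every Lipschitz $\bar m$ with $\|\bar m-f\|_{B_1}\le r/2$ and every $\Delta\in\mathbb R^p$,*

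$$\|f(\cdot+\Delta)-f\|_{B_0\cap(B_0-\Delta)}\le C\{r+|D(\bar m)\Delta|\},\qquad D(\bar m)\equiv\int\Psi\,\nabla\bar m^\top dx. \tag{5}$$

*The constant depends only on $p$, $R_0$ and $\tau$.*

**Proof** *Step 1: construction.* For a positive definite matrix $\Lambda$, give $H_0^1(B_1)$ the Hilbert norm

$$\|\psi\|_\Lambda^2=\int\psi^2+\int\nabla\psi^\top\Lambda^{-1}\nabla\psi .$$

Let $\chi_j$ be the Riesz representer of $\psi\mapsto\int\psi\,\partial_jf$, and let $H(\Lambda)$ be the Gram matrix of $\chi_1,\ldots,\chi_p$. With $\partial_\Delta=\Delta^\top\nabla$,

$$\Delta^\top H(\Lambda)\Delta=\sup_{\|\psi\|_\Lambda\le1}\Big(\int\psi\,\partial_\Delta f\Big)^2. \tag{6}$$

Thus $H$ is increasing in the semidefinite order and is bounded by $\int\nabla f\nabla f^\top$. Moreover, $(1-t)\Lambda\preceq\Lambda'\preceq\Lambda$ implies $(1-t)H(\Lambda)\preceq H(\Lambda')\preceq H(\Lambda)$. The iteration $\Lambda\leftarrow\tau^{-2}I+r^{-2}H(\Lambda)$, started at $\tau^{-2}I$, therefore increases to a solution of

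$$\Lambda=\tau^{-2}I+r^{-2}H(\Lambda). \tag{7}$$

Fix this $\Lambda$. Let $\Psi$ be an orthonormal basis of the span of the $\chi_j$, padded with zeros if necessary. Write $|\Delta|_\Lambda=(\Delta^\top\Lambda\Delta)^{1/2}$.

*Step 2: the averages control $|\Delta|_\Lambda$.* The representer in (6) lies in the span of $\Psi$, so $\Delta^\top H(\Lambda)\Delta=|D(f)\Delta|^2$. For $\|\psi\|_\Lambda\le1$, integration by parts and the Cauchy–Schwarz inequality give

$$\Big|\int\psi\,\partial_\Delta(f-\bar m)\Big|=\Big|\int(f-\bar m)\,\partial_\Delta\psi\Big|\le\frac r2|\Delta|_\Lambda .$$

Taking $\psi$ in the span of $\Psi$ yields $|D(f)\Delta|\le|D(\bar m)\Delta|+r|\Delta|_\Lambda/2$. By (7), $r|\Delta|_\Lambda\le r|\Delta|/\tau+|D(f)\Delta|$. Hence

$$r|\Delta|_\Lambda\le2r|\Delta|/\tau+2|D(\bar m)\Delta|. \tag{8}$$

*Step 3: translations with $|\Delta|_\Lambda\le1$.* Let $M=\Lambda^{-1/2}$, with columns $M_j$. Then $|M|\le\tau$ and $|M_j|_\Lambda=1$. By (6) and (7),

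$$\Big|\int f\,\partial_{M_j}\psi\Big|\le r\|\psi\|_\Lambda\qquad\text{for all }\psi\in H_0^1(B_1). \tag{9}$$

Take a smooth $\varphi$ with compact support in $B_0$. Put $\tilde\varphi(y)=\varphi(My)$ and $y_0=M^{-1}\Delta$, so that $|y_0|\le1$. Let $J$ be a smooth radial probability density supported in the unit ball, and let $\Gamma$ be the fundamental solution of the Laplacian. By the mean value property, $\Gamma-\Gamma*J$ vanishes outside the unit ball. Define the vector field

$$\tilde W=\nabla\big[(\Gamma-\Gamma*J)*\{\tilde\varphi(\cdot-y_0)-\tilde\varphi\}\big]-y_0\int_0^1(J*\tilde\varphi)(\cdot-ty_0)\,dt .$$

It is supported within distance 2 of the support of $\tilde\varphi$, and direct differentiation gives $\operatorname{div}\tilde W=\tilde\varphi(\cdot-y_0)-\tilde\varphi$.

The two terms of $\tilde W$ are Fourier multipliers applied to $\tilde\varphi$, with moduli at most $2|1-\hat J(\xi)|/|\xi|$ and $|\hat J(\xi)|$. Both are bounded by $C(1+|\xi|^2)^{-1/2}$, so $\|\tilde W\|_{H^1}\le C\|\tilde\varphi\|_{L_2}$.

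Now set $W_j(x)=\tilde W_j(M^{-1}x)$. These functions are supported within distance $2\tau$ of $B_0$ and satisfy

$$\|W_j\|_\Lambda\le C\|\varphi\|_{B_0},\qquad\sum_j\partial_{M_j}W_j=\varphi(\cdot-\Delta)-\varphi .$$

By (9),

$$\Big|\int\varphi\,\{f(\cdot+\Delta)-f\}\Big|=\Big|\sum_j\int f\,\partial_{M_j}W_j\Big|\le Cr\|\varphi\|_{B_0}.$$

Therefore $\|f(\cdot+\Delta)-f\|_{B_0}\le Cr$.

*Step 4: general $\Delta$.* The set in (5) is empty unless $|\Delta|\le2R_0$. Divide $\Delta$ into $\lceil|\Delta|_\Lambda\rceil$ equal steps. The intermediate points stay in $B_0$ by convexity, so Step 3 bounds the left side of (5) by $Cr(1+|\Delta|_\Lambda)$. Inequality (8) finishes the proof. □

Weighted average derivatives with an adapted geometry were used for dimension reduction by Hristache et al. (2001). Equation (7) resembles the fixed-point equation for robust scatter matrices (Maronna, 1976). Step 3 adapts the divergence argument behind Nečas's inequality.

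We now form the estimators. Split the sample in half. The first half gives $\hat\beta$ and $\hat K$ from (C.3), and a least squares estimator $f$ of $m$ from Lemma 3. Construct $\Psi$ from $f$ with $r=C_0r_n$, where $C_0$ is a sufficiently large constant determined by those in (C.1) and (C.2). With probability tending to one, $\|f-m\|_{B_1}\le r/4$. We work on this event from now on.

Given any $\hat Z$ with $|\hat Z|\le1/\rho$, define

$$\hat G(u,x)=f\{x+\hat Z(u-\hat\beta^\top x)\},\qquad \hat g(\cdot,x)\in\operatorname*{argmin}_{\varphi\in C^\alpha(L)}\|\hat K\varphi-\hat G(\cdot,x)\|_{B(1)}. \tag{10}$$

A measurable minimizer up to an error $r_n$ is enough.

**Lemma 1** *Under Assumption 2 and (C.2), every Lipschitz $\bar m$ with $\|\bar m-f\|_{B_1}\le r/2$ satisfies*

$$\|\hat G-G\|\le C\{r_n+|\hat\beta-\beta|+|D(\bar m)(\hat Z-Z)|\}.$$

**Proof** Change variables from $u$ to $v=u-\hat\beta^\top x$, so that $|v|\le2$. As $G$ is Lipschitz, (3) gives $|G(u,\gamma^\top x)-m(x+Zv)|\le C|\hat\beta-\beta|$. For fixed $v$, both $x+Zv$ and $x+\hat Zv$ lie in $B_0$. Replacing $m(x+Zv)$ by $f(x+Zv)$ costs at most $r/4$ in $L_2(dx)$. Apply (5) with $\Delta=(\hat Z-Z)v$ and integrate over $v$. □

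The passage from $G$ to $g$ is the usual inverse problem of nonparametric IV. Its difficulty is measured by

$$\omega(t)=\sup\{\|\varphi\|_{[-1,1]}:\ \varphi\in C^\alpha(2L),\ \|K\varphi\|_{B(1)}\le t\}.$$

This modulus concerns the whole index $\beta^\top X$ and does not involve the strength of the valid instruments.

We call $K$ *complete* if, for bounded continuous $\varphi$, $K\varphi=0$ almost everywhere on $B(1)$ implies $\varphi=0$ on $[-1,1]$. Additive normal or Laplace noise gives examples. Completeness implies $\omega(0+)=0$, by the Arzelà–Ascoli theorem and dominated convergence.

**Lemma 2** *Under (C.2) and (C.3), if $\|\hat G-G\|=O_P(t_n)$ with $t_n\ge r_n$, then $\|\hat g-g\|=O_P\{\omega(t_n)\}$.*

**Proof** Let $\varphi_x=\hat g(\cdot,x)-g(\cdot,\gamma^\top x)$, which lies in $C^\alpha(2L)$. The definition of $\hat g$ gives

$$\|K\varphi_x\|_{B(1)}\le2\|\hat G(\cdot,x)-G(\cdot,\gamma^\top x)\|_{B(1)}+O_P(r_n),$$

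where the last term does not depend on $x$. Rescaling $\varphi$ in the definition of $\omega$ shows that $\omega(t)\le(1+t/t_n)\,\omega(t_n)$. Apply this with $t=\|K\varphi_x\|_{B(1)}$, square, and integrate over $x$. □

It remains to estimate the weighted gradients. Let $\kappa_p$ and $\kappa_k$ be smooth even kernels supported in the unit balls of $\mathbb R^p$ and $\mathbb R^k$, with integral one and vanishing moments of orders $1,\ldots,\lceil\sigma\rceil$. Put $h=r_n^{1/\sigma}$. For a $p\times k$ matrix $U$ determined by the first half of the sample, put $h_U=\min(h,1/|U|)$ and

$$\mathcal A_Um(x)=\iint m(x+\tau hy+\tau h_UUy')\,\kappa_p(y)\kappa_k(y')\,dy\,dy'.$$

If $\gamma^\top U=0$ and $|\beta^\top U|\le2$, the arguments of $G$ in this integral move linearly in $(y,y')$ by at most $Ch$, however large $U$ is. Taylor's theorem then gives $\sup|\mathcal A_Um-m|\le Cr_n$. By the choice of $C_0$,

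$$\|\mathcal A_Um-f\|_{B_1}\le r/2\qquad\text{whenever }\gamma^\top U=0\text{ and }|\beta^\top U|\le2. \tag{11}$$

Define $D_U=D(\mathcal A_Um)=\int(\mathcal A_U\Psi)\nabla m^\top dx$ and $\Theta_U=D_UU$. Their entries have the form $-\int m\,\partial_z(\mathcal A_U\psi_i)$, where $z$ is a coordinate vector or a column of $U$, respectively. The function $\mathcal A_U\psi_i$ is supported in $B(R)$. Moving the derivative onto $\kappa_p$ or $\kappa_k$ bounds the $L_2$ norm of $\partial_z(\mathcal A_U\psi_i)$ by $C/h$ in the first case and $C/h_U$ in the second.

Since $k+d\ge2$, we have $1/(h\sqrt n)\le r_n$. Lemma 4, applied to each entry on the second half of the sample, gives estimators with

$$|\hat D_U-D_U|=O_P(r_n),\qquad|\hat\Theta_U-\Theta_U|=O_P(r_n+|U|/\sqrt n). \tag{12}$$

Taking $U=0$ gives a reduction that uses no sparsity. By (3),

$$\Theta\equiv D_0Z=\int\mathcal A_0\Psi(x)\,\nabla_uG(\beta^\top x,\gamma^\top x)^\top dx. \tag{13}$$

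The $p$ rows of $\Theta$ are average causal slopes, with known weights of bounded $L_2$ norm.

**Theorem 2** *Suppose Assumption 2 and (C.1)–(C.3) hold; every component of $X$ may be invalid. Let $\hat\Theta$ be any estimator with $|\hat\Theta-\Theta|=O_P(\eta_n)$, and let $\hat Z$ minimize $|\hat D_0Z'-\hat\Theta|$ over $|Z'|\le1/\rho$. Then the estimators (10) satisfy*

$$\|\hat G-G\|=O_P(r_n+\eta_n),\qquad\|\hat g-g\|=O_P\{\omega(r_n+\eta_n)\}.$$

**Proof** By (12) and (13), the criterion differs from $|D_0(Z'-Z)|$ by $O_P(r_n+\eta_n)$, uniformly in $Z'$. Since $Z$ is feasible, $|D_0(\hat Z-Z)|=O_P(r_n+\eta_n)$. By (11), Lemma 1 applies with $\bar m=\mathcal A_0m$. Lemma 2 gives the second claim. □

## 4. Estimation under the Majority Rule

Under Assumption 1, the slopes can be obtained from any $p-2s$ instruments that include no relevant invalid one. As in Kang et al. (2016), the key fact is that any two candidate invalid sets leave $p-2s$ instruments untouched. We therefore seek a matrix $\hat Z$ that agrees with all the subsets avoiding some candidate set.

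**Algorithm 1** Estimation of the personalized dose-response function

*Step 0.* From the first half of the sample, compute $\hat\beta$, $\hat K$, $f$, $\Psi$ and $\hat\delta=\delta(\hat\beta)$. If $\hat\delta=0$, set $\hat Z=0$ and go to Step 3.

*Step 1.* Form $\tilde\beta$ by setting to zero the rows of $\hat\beta$ with norm below $\hat\delta/(2\sqrt p)$. For each $A$ of size $p-2s$, let $U_A=\tilde\beta_A(\tilde\beta_A^\top\tilde\beta_A)^{-1}$. Compute $\hat D_{U_A}$ and $\hat\Theta_{U_A}$ from the second half.

*Step 2.* Over $|Z'|\le1/\rho$ and sets $S$ of size $s$, let $(\hat Z,\hat S)$ minimize

$$\max_{A:\,A\cap S=\emptyset}|\hat D_{U_A}Z'-\hat\Theta_{U_A}|.$$

*Step 3.* Return $\hat G$ and $\hat g$ from (10).

The algorithm uses $s$, $d$, $\rho$ and the constants in Appendix B. It does not use $\delta$ or the density of $X$. We make no claim about its computational efficiency.

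**Theorem 3** *Under Assumptions 1 and 2 and (C.1)–(C.3), Algorithm 1 satisfies*

$$\|\hat G-G\|=O_P\Big(r_n+\frac1{\delta\sqrt n}\Big),\qquad\|\hat g-g\|=O_P\Big\{\omega\Big(r_n+\frac1{\delta\sqrt n}\Big)\Big\}.$$

*In particular, for a fixed complete $K$, $\hat g$ is uniformly consistent whenever $n\delta^2\to\infty$.*

**Proof** Let $\zeta=|\hat\beta-\beta|=O_P(n^{-1/2})$. If $\zeta>\delta/(8\sqrt p)$, the boundedness of $\hat G$ and $G$ gives $\|\hat G-G\|\le C\zeta/\delta$, which suffices.

Suppose instead that $\zeta\le\delta/(8\sqrt p)$. Then $\hat\delta\ge7\delta/8$, so Step 1 removes every row that is zero in $\beta$. Also $|\tilde\beta-\hat\beta|\le\hat\delta/2$, so every $\tilde\beta_A$ has smallest singular value at least $\hat\delta/2\ge\delta/3$. Because $\hat\beta^\top U_A=I_k$,

$$|U_A|\le3/\delta,\qquad|\beta^\top U_A-I_k|\le3\zeta/\delta\le1.$$

Let $S_0$ be a set of size $s$ containing all the relevant invalid instruments, and call $A$ *clean* if it avoids $S_0$. For clean $A$, the nonzero rows of $U_A$ belong to valid instruments. Hence $\gamma^\top U_A=0$, and (11) holds. Moreover,

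$$\nabla m^\top(U_A-Z)=\nabla_uG^\top(\beta^\top U_A-I_k),$$

so $|\Theta_{U_A}-D_{U_A}Z|\le C\zeta/\delta$.

Combine this with (12) over the finitely many sets $A$. We obtain a variable $\xi=O_P\{r_n+1/(\delta\sqrt n)\}$ such that

$$\big|\hat D_{U_A}Z'-\hat\Theta_{U_A}-D_{U_A}(Z'-Z)\big|\le\xi$$

for all clean $A$ and all $|Z'|\le1/\rho$.

The criterion in Step 2 is thus at most $\xi$ at $(Z,S_0)$, and hence also at $(\hat Z,\hat S)$. Some $A$ of size $p-2s$ avoids $S_0\cup\hat S$. For that set, $|D_{U_A}(\hat Z-Z)|\le2\xi$. Apply Lemma 1 with $\bar m=\mathcal A_{U_A}m$, and then Lemma 2. □

Neither $\hat Z$ nor $\hat S$ has to be consistent. Theorem 1 ensures that any error in $\hat Z$ which the slopes fail to detect is also harmless for estimating $G$.

## 5. Optimality of the Estimator

We say that $e$ has *order $a$* if $e=\sum_{j=1}^a\ell_jE_j$, where the $E_j$ are independent standard exponential variables and the $\ell_j$ are fixed nonzero numbers. This includes the Laplace law, with $a=2$, and the gamma laws of integer shape.

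**Theorem 4** *Let $1\le d\le s<p/2$. Fix a design satisfying (C.1) and the noise law of an additive first stage. Let $\beta$, which may vary with $n$, be any vector with $|\beta|\le1$, $\delta(\beta)>0$, and at least two entries of magnitude at least $\rho$. Let $\mathcal P$ be the class of models (1) with this law of $(T,X)$ that satisfy Assumptions 1 and 2, (C.1) and (C.2). For large $n$:*

*(a) For every noise law,*

$$\inf_{\tilde g}\sup_{\mathcal P}P\big[\|\tilde g-g\|\ge c\min\{1,(n\delta^2)^{-1/2}\}\big]\ge c.$$

*Thus, if $K$ is complete, a uniformly consistent estimator exists if and only if $n\delta^2\to\infty$.*

*(b) Suppose $e$ has order $a$ and $\sigma=\alpha+a$, and let $R_n$ denote the rate (2). Then Algorithm 1 satisfies $\|\hat g-g\|=O_P(R_n)$, and*

$$\inf_{\tilde g}\sup_{\mathcal P}P(\|\tilde g-g\|\ge cR_n)\ge c.$$

**Proof** Order the instruments so that $|\beta_1|\ge\cdots\ge|\beta_p|$. Let $S=\{1,3,\ldots,2s-1\}$ and $S'=\{2,4,\ldots,2s\}$, and write $w=\beta_S^\top x$ and $w'=\beta_{S'}^\top x$. Then

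$$|\beta^\top x-w-w'|\le\delta|x|. \tag{14}$$

In Model 1, take $\gamma$ supported on $S$ with $\beta_S$ in its span. In Model 2, do the same with $S'$. Both satisfy Assumption 1. Both also satisfy Assumption 2, because each leaves one of the two largest entries of $\beta$ outside the support of $\gamma$. We use the binary outcome of Section 2.

*Part (a).* Fix $\Omega\in(0,1]$ with $|E\exp(i\Omega e)|\ge1/2$, and let $\theta=c/\max(1,\delta\sqrt n)$. Take

$$g_1=\theta\cos(\Omega w),\qquad g_2=\theta\operatorname{Re}\frac{\exp\{i\Omega(t-w')\}}{E\exp(i\Omega e)}.$$

Both satisfy (C.2) for small $c$. Their regression functions are $\theta\cos(\Omega w)$ and $\theta\cos\{\Omega(\beta^\top x-w')\}$. By (14) and (4), the divergence is at most $Cc^2$.

As a function of $t$, $g_1$ is constant while $g_2$ is a sinusoid of amplitude at least $\theta$. Hence $\|g_1-g_2\|\ge c'\theta$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the inequality, and Theorem 3 gives sufficiency.

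*Part (b), upper bound.* Let $Q(z)=\prod_j(1-\ell_jz)$. Integration by parts shows that $F(u)=E\varphi(u+\ell_jE_j)$ satisfies $F-\ell_jF'=\varphi$. Applying this $a$ times, we find that for $\varphi\in C^\alpha(2L)$ the function $F=K\varphi$ lies in $C^\sigma(C)$ and $\varphi=Q(\partial)F$.

Partition $[-1,1]$ into intervals of length $l\le1$, and approximate $F$ on each by its Taylor polynomial. The equivalence of norms on polynomials of fixed degree gives

$$\|\varphi\|_{[-1,1]}\le C\{l^{-a}\|F\|_{[-1,1]}+l^\alpha\}.$$

Optimizing over $l$ yields $\omega(t)\le C\min(1,t^{\alpha/\sigma})$. Theorem 3 and Lemma 5 now give the rate (2).

*Part (b), lower bound for the second term.* Let $\Omega=\max(1,\delta\sqrt n)^{1/\sigma}$ and $\theta=c\,\Omega^{-\sigma}$. Take

$$G_1=\theta\cos(\Omega u+w),\qquad G_2=\theta\cos\{(\Omega+1)u-w'\},\qquad g_j=Q(\partial_u)G_j\big|_{u=t}.$$

Then $Kg_j=G_j$. Since $|Q(i\Omega)|\asymp\Omega^a$, (C.2) holds for small $c$. By (14), $|m_1-m_2|\le C\theta\delta$, so the divergence is at most $Cc^2$.

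The function $g_2$ does not depend on $x_1$. Increasing $x_1$ by $1/2$ changes $g_1$ by a sinusoid in $t$ with frequency $\Omega\ge1$ and amplitude $2\theta|Q(i\Omega)\sin(\beta_1/4)|$. Integrating over $|t|\le1$ and $|x|\le1/2$ gives

$$\|g_1-g_2\|\ge c'\theta\,\Omega^a\asymp\min\{1,(n\delta^2)^{-\alpha/(2\sigma)}\}.$$

The two-point bound applies again.

*Part (b), lower bound for the first term.* Let $\gamma$ select the coordinates $2,\ldots,d+1$, which satisfies both assumptions. Put $l=n^{-1/(2\sigma+d+1)}$. In the ball of radius $1/2$ in $\mathbb R^{d+1}$, place $N\asymp l^{-(d+1)}$ disjoint copies of a smooth bump, scaled to width $l$ and height $cl^\sigma$. Let $G$ be any subsum of these and $g=Q(\partial_u)G$. Then (C.2) holds for small $c$.

For large $n$, each bump contributes at least $c'l^{2\alpha+d+1}$ to the squared distance between two such functions $g$ that differ on it. The Varshamov–Gilbert lemma supplies $2^{N/8}$ of them at mutual distance at least $c''l^\alpha$. By (4), each has divergence at most $Cc^2nl^{2\sigma}\le C'c^2N$ from $g=0$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives a lower bound of order $l^\alpha$. The larger of the two lower bounds is of order $R_n$. □

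For Laplace noise with $\alpha=2$ and $d=1$, the rate is $n^{-1/5}+\min\{1,(n\delta^2)^{-1/4}\}$. There are three regimes:

- If $\delta\ge n^{-1/10}$, the rate is the same as if $\gamma$ were known.
- If $n^{-1/2}\ll\delta\ll n^{-1/10}$, the rate is set by the concentration parameter alone.
- If $\delta=O(n^{-1/2})$, no estimator is uniformly consistent.

## 6. Calibration by Many Weak Discrete Instruments

Theorem 2 accepts slopes from any source. As an application, let $X$ consist of a few continuous scores, all possibly invalid, and let $V\in\mathbb R^N$ consist of standardized genotypes known to be valid. The number $N$ may exceed $n$. Suppose

$$T=\beta^\top X+b^\top V+e,\qquad E(\epsilon\mid X,V)=0,\qquad|b|\le1. \tag{15}$$

Here $X,e,V_1,\ldots,V_N$ are independent and $E(e^4)\le L$. Each $V_j$ has mean zero and variance one, and is bounded by $L$. With respect to $X$, this is an additive first stage with noise $b^\top V+e$.

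**Corollary 1** *Suppose (1), (15), Assumption 2, (C.1) and (C.2) hold with $\alpha\ge2$, and that the density $f_X$ of $X$ is known. If $n|b|^2/\sqrt N\to\infty$, then the conclusion of Theorem 2 is attained with*

$$\eta_n=\max_j|b_j|+\frac1{|b|\sqrt n}+\frac{\sqrt N}{n|b|^2}.$$

*If also $|b|\to0$ and $e$ has a fixed law whose operator is complete, then $\hat g$ is uniformly consistent.*

**Proof** For each $i\le p$, form the outcome $Y^*=Y\,\mathcal A_0\psi_i(X)/f_X(X)$. Since $\partial_tg$ is Lipschitz in $t$, expanding $g$ in $b_jV_j$ gives

$$\mu_j\equiv E(V_jY^*)=b_j\Theta_i+O(b_j^2).$$

Also $E(VT)=b$. Divide the second half of the sample into two parts. Let $\hat b$ be the mean of $VT$ on the first part, and let $\check b$ and $\check\mu$ be the means of $VT$ and $VY^*$ on the second. Set

$$\hat\Theta_i=\hat b^\top\check\mu\big/\hat b^\top\check b,$$

a split-sample IV estimator in the manner of Angrist and Krueger (1995).

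The covariance matrices of $VT$ and $VY^*$ have bounded spectral norms, and $|\mu|\le C|b|$. By the independence of the two parts, the numerator and denominator differ from $b^\top\mu$ and $|b|^2$ by $O_P(|b|/\sqrt n+\sqrt N/n)=o_P(|b|^2)$. Since $b^\top\mu=|b|^2\{\Theta_i+O(\max_j|b_j|)\}$, we obtain $|\hat\Theta-\Theta|=O_P(\eta_n)$.

Finally, let $K_e$ and $\omega_e$ correspond to the noise $e$ alone. Then $\sup|K\varphi-K_e\varphi|\le2L|b|$ on $C^\alpha(2L)$. Hence $\omega(t)\le\omega_e(t+C|b|)$, which gives consistency. □

The requirement $n|b|^2/\sqrt N\to\infty$ is the consistency condition of Chao and Swanson (2005) for a single linear effect. Under the assumptions of Corollary 1, it suffices for the whole personalized dose-response function.

## Appendix A. Complementary Proofs

Let $\mathcal M$ be the class of functions $x\mapsto F(P^\top x)$ on $B(L)$, where $F\in C^\sigma(L)$ and $P$ is a $p\times(k+d)$ matrix with $|P|\le2$. It contains $m$. Combine the entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) with a grid for $P$. The covering numbers of $\mathcal M$ in the supremum norm then satisfy

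$$\log\mathcal N(t)\le Ct^{-(k+d)/\sigma}. \tag{16}$$

Using half of the sample in the following lemmas changes only the constants.

**Lemma 3** *Under (C.1) and (C.2), let $f$ minimize the residual sum of squares over a minimal $r_n$-net in $\mathcal M$. Then $\|f-m\|_{B(R)}\le Cr_n$ with probability at least $1-2\exp(-nr_n^2)$.*

**Proof** For $F$ in the net, the excess loss $\{Y-F(X)\}^2-\{Y-m(X)\}^2$ is bounded. It has mean $v_F=E\{F(X)-m(X)\}^2$ and variance at most $Cv_F$. By (16), the logarithm of the size of the net is at most $Cnr_n^2$. Bernstein's inequality and a union bound show that, with the stated probability, every empirical excess loss is within $v_F/2+Cr_n^2$ of $v_F$. Some $F$ has $v_F\le r_n^2$, so $v_f\le Cr_n^2$. The lower bound on the density finishes the proof. □

The next lemma uses minimax linear weights; see Hirshberg and Wager (2021).

**Lemma 4** *Under (C.1) and (C.2), for every given $\varphi\in L_2\{B(R)\}$ there is an estimator of $\int\varphi m$ with mean absolute error at most $C\|\varphi\|_{B(R)}/\sqrt n$. It does not use the density of $X$.*

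**Proof** Choose $w\in\mathbb R^n$ to minimize

$$\mathcal E(w)=\sup_{F\in\mathcal M}\Big|\frac1n\sum_iw_iF(X_i)-\int\varphi F\Big|+\frac{L|w|}n,$$

and use $n^{-1}\sum_iw_iY_i$. Given the $X_i$, its mean absolute error is at most $\mathcal E(w)\le\mathcal E(w^\circ)$, where $w_i^\circ=\varphi(X_i)/f_X(X_i)$.

We have $E\{w_i^\circ F(X_i)\}=\int\varphi F$ and $E|w^\circ|^2\le nL\|\varphi\|_{B(R)}^2$. Symmetrization and Dudley's inequality therefore give

$$E\,\mathcal E(w^\circ)\le\frac{C\,E|w^\circ|}n\Big\{1+\int_0^{2L}\sqrt{\log\mathcal N(t)}\,dt\Big\}.$$

The integral is finite by (16), because $\sigma>(k+d)/2$. □

**Lemma 5** *Under (C.1), an additive first stage satisfies (C.3).*

**Proof** Regress $T$ on $(1,X)$ by least squares and project the slope onto the unit ball. By (C.1), the covariance matrix of $X$ is uniformly nonsingular, so $|\hat\beta-\beta|=O_P(n^{-1/2})$.

Let $\hat K\varphi(u)=n^{-1}\sum_i\varphi(u+T_i-\hat\beta^\top X_i)$. Write $F_e$ and $F_{e,n}$ for the true and empirical distribution functions of $e$. Each $\varphi\in C^\alpha(L)$ is $L$-Lipschitz, so

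$$\sup_u|\hat K\varphi(u)-K\varphi(u)|\le L^2|\hat\beta-\beta|+L\int|F_{e,n}-F_e|.$$

The last integral has mean at most $n^{-1/2}\int\{F_e(1-F_e)\}^{1/2}$, which is $O(n^{-1/2})$ by the fourth-moment bound. □

## Appendix B. The Regularity Conditions

The ball $C^\sigma(L)$ consists of the functions whose derivatives of orders $0,\ldots,\lceil\sigma\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $\sigma-\lceil\sigma\rceil+1$ and constant $L$. The quantities $p,k,d,s,\rho,R,\sigma,\alpha$ and $L\ge1$ are fixed.

**(C.1)** $|Y|\le L$ and $|X|\le L$. The vector $X$ has a density that is at least $1/L$ on $B(R)$, where $R>1+2/\rho$.

**(C.2)** $G\in C^\sigma(L)$ on $\mathbb R^{k+d}$, with $\sigma>(k+d)/2$. For every $w$, $g(\cdot,w)\in C^\alpha(L)$ on $\mathbb R$, with $\alpha\ge1$.

**(C.3)** There are estimators $\hat\beta$ and $\hat K$, based on the observations of $(T,X)$, such that $|\hat\beta|\le1$, $|\hat\beta-\beta|=O_P(n^{-1/2})$, and

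$$\sup_{\varphi\in C^\alpha(L)}\|(\hat K-K)\varphi\|_{B(1)}=O_P(r_n).$$

The radius in (C.1) keeps the shifted points in (3) inside the support, and so plays the role of a common support condition. Condition (C.3) is proved in Lemma 5 for additive first stages and is trivial when the first stage is known. In other cases it is an assumption.
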